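# LEARNING SOLVABLE GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the on-line word problem, a learner sees words over $k$ generators and predicts whether each equals a fixed element of a hidden group. Helmbold, Sloan, and Warmuth solved this problem for abelian groups and suggested that undecidability makes an efficient nonabelian algorithm unlikely. It is determined here exactly which varieties of solvable groups can be learned efficiently. For fixed $k\ge3$ and words of length at most $n$, the optimal mistake bound is bounded, $\Theta(\log n)$, $n^{\Theta(1)}$, or superpolynomial. The last case occurs exactly when the variety contains a wreath product $C_p\wr(C_q\wr\mathbf Z)$. In every other case there is a polynomial time learner, even when the hidden group has an undecidable word problem.

The classification rests on a new structure theorem: if a variety contains none of these wreath products, then its finitely generated solvable groups are virtually metanilpotent. Applications are given to alphabets of unbounded size, permutation automata, and linear groups.

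**Key words.** concept learning, mistake bounds, word problem, solvable groups, varieties of groups

**AMS(MOS) subject classifications.** 68Q32, 20E10, 20F10, 20F16

## 1. Introduction.

Helmbold, Sloan, and Warmuth [7] gave an efficient on-line algorithm for learning integer lattices. They used it to predict whether words of length at most $n$ equal a fixed element of a hidden abelian group on $k$ generators. The number of mistakes is $O(k\log(nk))$, however large the group is. They considered an efficient nonabelian algorithm unlikely, because the general word problem is undecidable.

Their learner knows only that the hidden group obeys the law $xy=yx$. We ask which other laws make learning possible. A class of groups defined by laws is called a *variety*, and we answer the question for every variety of solvable groups. The answer depends on two families of groups,
$$L_q=C_q\wr\mathbf Z\qquad\text{and}\qquad W_{p,q}=C_p\wr L_q,$$
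where $p$ and $q$ are primes, possibly equal. For each fixed $k\ge3$ there are four cases.

| The solvable variety | Optimal mistake bound |
|---|---|
| has finite exponent | $O(1)$ |
| has infinite exponent and contains no $L_q$ | $\Theta(\log n)$ |
| contains some $L_q$ but no $W_{p,q}$ | $n^{\Theta(1)}$ |
| contains some $W_{p,q}$ | at least $n^{\Omega(\log n)}$ |

In the first three cases our algorithm achieves the stated bound in polynomial time, and it learns cosets of arbitrary subgroups as well. In the fourth case no amount of computation helps. The third case includes varieties that contain finitely presented groups with undecidable word problem [10], [11]. Thus undecidability is not what limits learning.

The main technical work is to show that the groups $W_{p,q}$ are the only obstructions. A group is *metanilpotent* if it has a nilpotent normal subgroup with nilpotent quotient. It has a property *virtually* if some subgroup of finite index has that property. Groves [5] proved that the finitely generated groups of a solvable variety containing no $L_q$ are virtually nilpotent, and Burns and Medvedev [2] extended this to many nonsolvable groups. We prove that the finitely generated groups of a solvable variety containing no $W_{p,q}$ are virtually metanilpotent. We know of no earlier result that identifies this boundary.

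Earlier work on learning with nonabelian groups treats permutation groups of given degree [3], powers of a fixed finite algebra [8], hidden expressions over a fixed finite monoid [4], and hidden elements of a known group [12]. In our setting the group is unknown and its size is unbounded. Our algorithm combines the lattice algorithm of [7] with the Magnus embedding [14] and the sifting method of Sims [19]. Layer-by-layer elimination is also standard for membership testing in nilpotent groups [15].

## 2. Methods and outline.

We use the mistake bound model of Littlestone [13]. On each trial the learner receives an instance, predicts its label, and is then told the label. The smallest worst case number of mistakes achievable on a class $C$ is written $opt(C)$. A set of instances is *shattered* if each of its subsets is cut out by some concept, and $\mathrm{VCdim}(C)$ is the largest size of a shattered set. Always $\mathrm{VCdim}(C)\le opt(C)$ [13].

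Logarithms are to base two. We write $x^y=y^{-1}xy$ and $[x,y]=x^{-1}x^y$. Longer commutators are bracketed from the left, and $[A,{}_cQ]$ means $[A,Q,\dots,Q]$ with $c$ copies of $Q$. The lower central series of $Q$ is $\gamma_1(Q)=Q,\gamma_2(Q)=Q',\dots$, and its center is $Z(Q)$. Standard facts about nilpotent and solvable groups can be found in [17], [18].

### 2.1. The concept classes.

Let $F_k$ be the free group on $k$ generators. Instances are words of length at most $n$ in the generators and their inverses.

DEFINITION. Let $\mathfrak V$ be a variety. The class $\mathcal W^k_{\mathfrak V}(n)$ consists of the sets $\{w\mid\phi(w)=g\}$, where $\phi$ maps $F_k$ onto a group $G\in\mathfrak V$ and $g\in G$. The class $\mathcal S^k_{\mathfrak V}(n)$ consists of the sets $\{w\mid\phi(w)\in Hg\}$, where in addition $H$ is any subgroup of $G$.

The first class is the on-line word problem of [7], and it is contained in the second. Every such $\phi$ factors through the free group of rank $k$ in $\mathfrak V$. To learn both classes, it therefore suffices to learn cosets of subgroups of that one group.

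We regard $C_p\wr L$ as the semidirect product of $L$ with the additive group of the group ring $\mathbf F_pL$, on which $L$ acts by right multiplication. The group $L_q$ is generated by an element $a$ of order $q$ and a shift $t$. The group $W_{p,q}$ is generated by $a$, $t$, and $z=1\in\mathbf F_pL_q$.

### 2.2. Example: Learning metabelian groups.

The one result we need about lattices is the following.

THEOREM 2.1 [7, Thm. 5.1]. *Suppose that each member of a sequence of vectors in $\{-B,\dots,B\}^D$ lies outside the lattice generated by its predecessors. Then the sequence has length at most $D+D\log(B\sqrt D)$.*

View a word as a path from the origin in the grid $\mathbf Z^k$. If $u$ and $w$ have the same endpoint, then $wu^{-1}$ is a closed path. Its value in a metabelian group depends only on the net number of times it crosses each edge. The crossing vectors of the closed paths that lie in the hidden subgroup form a lattice.

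A learner can therefore store one positive example for each endpoint and learn this lattice. Only $O(n^k)$ endpoints and edges are within reach, so it makes $O(n^k\log n)$ mistakes. The general algorithm replaces the grid by a Cayley graph of polynomial growth, and the one lattice by a fixed number of lattices.

### 2.3. The closure algorithm cannot be used.

The algorithm of [7] predicts with the smallest concept containing the positive examples. Given the empty word and the defining relators of a group as positive examples, such an algorithm would solve the word problem of that group. Our algorithm makes fewer deductions. It may err on a word whose label follows from earlier examples, but it can do so only polynomially often.

### 2.4. Outline of the paper.

Sections 3 and 4 prove the lower bounds. Section 5 gives the algorithm and its mistake bound. Section 6 proves the structure theorem and completes the classification. Section 7 contains applications, and §8 states what remains open. The Appendix treats the arithmetic performed by the algorithm.

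## 3. VC dimension of word problems.

Call a family of group elements *independent* if none lies in the subgroup generated by the others. Call it *normally independent* if none lies in the normal closure of the others. An independent family is shattered by the subgroups that its subfamilies generate. A normally independent family is likewise shattered by normal subgroups.

THEOREM 3.1. *If $W_{p,q}\in\mathfrak V$ and $k\ge3$, then*
$$\mathrm{VCdim}(\mathcal W^k_{\mathfrak V}(n))\ge n^{\Omega(\log n)}\qquad\text{and}\qquad\mathrm{VCdim}(\mathcal S^k_{\mathfrak V}(n))\ge2^{\lfloor n/6\rfloor}.$$
*Both bounds hold even if the hidden group is required to be finite.*

*Proof.* Let $L=C_q\wr C_\ell$. The finite group $C_p\wr L$ is a quotient of $W_{p,q}$, so it lies in $\mathfrak V$. The elements $a_i=a^{t^i}$, for $0\le i<\ell$, generate a subgroup $B\cong C_q^\ell$ of $L$.

Each of the $2^\ell$ products $b$ of distinct $a_i$'s is represented by a word of length at most $3\ell-2$. The words $z^b$ have length at most $6\ell$, and they represent distinct basis vectors of $\mathbf F_pL$. They are therefore independent, which proves the second bound.

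For each set $T=\{i_1<\dots<i_d\}$ of $d$ indices, the word $[z,a_{i_1},\dots,a_{i_d}]$ has length at most $5\ell2^d$. It represents
$$f_T=\prod_{i\in T}(a_i-1)\in\mathbf F_pB.$$
The normal closure of a subset of $\mathbf F_pL$ is the right ideal it generates. Suppose $f_T$ lies in the right ideal generated by the other $f_{T'}$. Since $\mathbf F_pL=\bigoplus_j(\mathbf F_pB)t^j$, it then lies in the ideal they generate in $\mathbf F_pB$. But setting $a_i=1$ for all $i\notin T$ kills every other $f_{T'}$ and fixes $f_T\ne0$.

Hence these $\binom\ell d$ words are normally independent. Taking $\ell=\lfloor\sqrt n\rfloor$ and $d=\lfloor\log(\sqrt n/5)\rfloor$ proves the first bound. □

## 4. Lower bounds on learning smaller varieties.

An adversary argument gives the remaining lower bounds.

THEOREM 4.1. *Let $k\ge3$. If $\mathfrak V$ has infinite exponent, then $opt(\mathcal W^k_{\mathfrak V}(n))=\Omega(\log n)$. If $\mathfrak V$ contains some $L_q$, then $opt(\mathcal W^k_{\mathfrak V}(n))=\Omega(n)$. Both bounds hold even if the hidden group is required to be finite.*

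*Proof.* In the first case let $\theta=2$ and $G=D=\mathbf Z/(\theta^e)$. In the second case let $\theta=X-1$, let $D=\mathbf F_q[X^{\pm1}]/(\theta^e)$, and let $G$ be the semidirect product of $D$ with the group of units $\langle X\rangle$. Then $G$ is a finite quotient of $\mathbf Z$ or of $L_q$, so $G\in\mathfrak V$.

The adversary maps the generator $x_1$ to $1\in D$ and $x_2$ to $-\alpha$, where $\alpha=\sum_{i<e}\alpha_i\theta^i$ has digits in $\{0,1\}$ still to be chosen. In the second case $x_3$ maps to the acting element $X$. The target is the set of words equal to the identity.

Suppose $\alpha_0,\dots,\alpha_{j-1}$ have been fixed. Put $\beta=\sum_{i<j}\alpha_i\theta^i$ and $\eta=\theta^{e-1-j}$. The adversary presents $x_1^{\eta\beta}x_2^{\eta}$, where a polynomial exponent denotes the corresponding product of conjugates by powers of $x_3$. The value of this word in $D$ is $-\alpha_j\theta^{e-1}$. Either label is possible, and the label determines only $\alpha_j$.

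The adversary can thus force $e$ mistakes. The words have length at most $2^e$ in the first case and $O(qe)$ in the second. □

## 5. Mistake bounds.

Fix a homomorphism $\pi$ from $F_k$ onto a group $P$ whose word problem is solvable in polynomial time. Let $R$ be its kernel, and fix $c\ge1$. The target in this section is a coset $Hg$, where
$$\gamma_{c+1}(R)\le H\le F_k.$$
Let $\beta(n)$ be the number of elements of $P$ of length at most $n$, and put $r=k\beta(n)+1$.

Choose a breadth-first spanning tree of the Cayley graph of $P$. The group $R$ is free on generators $y_1,y_2,\dots$ that correspond to the edges outside the tree. Suppose $u$ and $w$ have length at most $n$ and $\pi(u)=\pi(w)$. Then the closed path $wu^{-1}$ stays in the ball of radius $n$. Reading its edges expresses it as a word of length at most $2n$ in a fixed set of at most $r$ of the $y_i$.

The Magnus map $\mu$ sends $y_i$ to $1+Y_i$ in the ring of integer power series in noncommuting variables. Let $\mu_j(v)$ be the vector of coefficients of degree $j$ in $\mu(v)$. Magnus's theorem [14, Chap. 5] states that $v\in\gamma_j(R)$ if and only if $\mu(v)-1$ has no terms of degree less than $j$. Thus $\mu_j$ restricts to a homomorphism on $\gamma_j(R)$ with kernel $\gamma_{j+1}(R)$. The algorithm stores an element $v\in R$ as the part of $\mu(v)$ of degree at most $c$.

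**ALGORITHM S.** Keep a table $T$ of words and lists $S_1,\dots,S_c$ of elements of $R$, all initially empty. On instance $w$, proceed as follows.

1. If no $u\in T$ has $\pi(u)=\pi(w)$, predict "−". If this is a mistake, add $w$ to $T$. End the trial.
2. Otherwise set $v:=wu^{-1}$. For $j:=1$ to $c$, with $S_j=(h_1,\dots,h_m)$, do the following.
   - (a) If $\mu_j(v)$ is outside the lattice generated by the $\mu_j(h_i)$, predict "−". If this is a mistake, append $v$ to $S_j$. End the trial.
   - (b) Otherwise use Lemma 9.1 to find integers $e_i$ with $\mu_j(v)=\sum_ie_i\mu_j(h_i)$, and set $v:=vh_1^{-e_1}\cdots h_m^{-e_m}$.
3. Predict "+".

THEOREM 5.1. *Algorithm S makes $O(r^{c^2}\log(2rn))$ mistakes, where the constant depends only on $c$. For fixed $c$, each trial takes time polynomial in $r$ and $n$.*

*Proof.* We claim that $T$ contains only positive examples and that $S_j\subseteq H\cap\gamma_j(R)$. Suppose this holds before a trial. Then at the start of round $j$ of step 2 we have $v\in\gamma_j(R)$, and $v\in H$ if and only if $w\in Hg$. So each update preserves the claim. At step 3 we have $v\in\gamma_{c+1}(R)\le H$, and the prediction is correct.

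Step 1 makes at most $\beta(n)$ mistakes. It remains to bound the lengths of the lists. Put $D=r^c$ and $\ell_1=2n$, and define
$$\delta_j=(\ell_j^c\sqrt D)^D,\qquad m_j=D+\log\delta_j,\qquad\ell_{j+1}=\ell_j\bigl(1+m_j(m_j+1)\delta_j\bigr).$$
We show by induction on $j$ that, in every trial, $v$ has length at most $\ell_j$ in the $y_i$ at the start of round $j$.

This holds for $j=1$. If it holds for $j$, then the members of $S_j$ also have length at most $\ell_j$. The coefficients of degree $j$ for a word of length $\ell$ have absolute value at most $\binom{\ell+j-1}{j}\le\ell^j$. Theorem 2.1 therefore gives $|S_j|\le m_j$, and Lemma 9.1 gives $|e_i|\le(m_j+1)\delta_j$. So the new $v$ has length at most $\ell_{j+1}$.

The recurrence gives $\log(D\ell_{j+1})=O(D\log(D\ell_j))$, and hence $m_j=O(D^j\log(2Dn))$. Summing over $j\le c$ proves the mistake bound. The running time is verified in the Appendix. □

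COROLLARY 5.2. *Let $G$ be a fixed finitely generated virtually metanilpotent group. Cosets of subgroups of $G$ can be learned in polynomial time with $n^{O(1)}$ mistakes. If $G$ is virtually nilpotent, then $O(\log n)$ mistakes suffice.*

*Proof.* Let $G_0$ be a metanilpotent normal subgroup of finite index. For large $d$, the normal subgroup $N=\gamma_d(G_0)$ is nilpotent, say of class at most $c$, and $P=G/N$ is virtually nilpotent. Such a group $P$ has polynomial growth [21]. It also embeds in a group of integer matrices [18], so its word problem is solvable in polynomial time. The preimage in $F_k$ of any subgroup of $G$ contains $\gamma_{c+1}(R)$, and Theorem 5.1 applies.

If $G$ is virtually nilpotent, take $N$ to be a nilpotent normal subgroup of finite index. Then $r$ is bounded. □

## 6. Varieties that contain no $W_{p,q}$.

This section shows that Theorem 3.1 and Corollary 5.2 together cover every solvable variety.

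THEOREM 6.1. *If a variety contains no $W_{p,q}$, then every finitely generated solvable group in it is virtually metanilpotent.*

We study the action of a quotient $Q=G/M$ on an abelian normal subgroup $M$. The laws of the variety yield linear identities for this action. Elimination in these identities controls first the abelian normal subgroups of $Q$, and then those of class two. These two cases suffice for an induction.

### 6.1. Unipotent subgroups.

Modules are right modules, and $\Delta(U)$ is the augmentation ideal of $\mathbf ZU$. A *polynomial* in this section is a member of $\mathbf Z[X^{\pm1}]$. Its *content* is the gcd of its coefficients, and it is *primitive* if its content is 1.

An abelian normal section $A$ of $Q$ is a $Q$-module under conjugation, and we write it additively when we regard it that way. Thus $Ag(y)$ is a subgroup of $A$ for each polynomial $g$ and each $y\in Q$, and $[A,{}_cQ]=A\Delta(Q)^c$.

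DEFINITION. A subgroup $U\le Q$ is *unipotent* on a $Q$-module $M$ if $M\Delta(U)^s=0$ for some $s$.

We use two immediate facts.

**(U1)** Subgroups and conjugates of unipotent subgroups are unipotent. So is a product of finitely many unipotent subgroups that commute elementwise with one another.

**(U2)** If $U$ is normal and unipotent, then the finite sum
$$\mathrm{gr}_UM=\bigoplus_{i\ge0}M\Delta(U)^i/M\Delta(U)^{i+1}$$
is a $Q/U$-module. A subgroup of $Q$ is unipotent on $M$ if and only if it is unipotent on $\mathrm{gr}_UM$.

LEMMA 6.2. *Let $Q$ be finitely generated, let $N$ be normal with $Q/N$ nilpotent, and let $V$ be a $Q$-module on which $N$ is unipotent. Suppose a primitive polynomial $g$ satisfies $Vg(y)=0$ for all $y\in Q$. Then some normal subgroup of finite index containing $N$ is unipotent on $V$.*

*Proof.* We may assume that $g$ is an ordinary polynomial, of degree $d$. Let $\mathfrak a$ be the ideal of $\mathbf Z[X^{\pm1}]$ generated by all $g(X^j)$ with $j\ge1$. Modulo any prime ideal containing $\mathfrak a$, the coefficients of $g$ are not all zero, and every positive power of $X$ is a root of $g$. So $X$ has order at most $d$ there. With $m=d!$, some power of $X^m-1$ therefore lies in $\mathfrak a$. Hence $\langle y^m\rangle$ is unipotent for every $y\in Q$.

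The group $Q/N$ satisfies the maximal condition on subgroups. Choose a maximal unipotent normal subgroup $U$ containing $N$. If $Q/U$ were infinite, it would have a central element $yU$ of infinite order. By (U2), $\langle y^m\rangle U$ would then be a larger unipotent normal subgroup. □

We will obtain primitive polynomials from the following observation.

**(P)** Let $\mathcal G$ be a set of polynomials with a nonzero member. Suppose that for each prime $q$ there is a primitive $h_q$ such that $qg\in\mathcal G$ implies $gh_q\in\mathcal G$. Then $\mathcal G$ has a primitive member.

Indeed, content is multiplicative by Gauss's lemma, so a nonzero member of least content is primitive. Note also that a polynomial that is nonzero modulo a prime $q$ is congruent modulo $q$ to a primitive one: add $qX^j$ for large $j$.

### 6.2. Identities of modules.

Let $F$ be free on $a$ and $t$. It maps onto each $L_q$, and also onto $L_0=\mathbf Z\wr\mathbf Z$. Congruence modulo 0 means equality.

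DEFINITION. An element $f\in\mathbf ZF$ is an *identity* of a $Q$-module $M$ if $Mf(b,y)=0$ for all $b,y\in Q$. The module is *tame* if, for all primes $p$ and $q$, it has an identity whose image in $\mathbf F_pL_q$ is nonzero.

A tame module also has such identities for $q=0$, since $L_0$ maps onto $L_2$. The identities of $M$ form a two-sided ideal. They remain identities when we pass to a subgroup of $Q$ or to $\mathrm{gr}_UM$.

LEMMA 6.3. *Let $G$ belong to a variety containing no $W_{p,q}$, and let $M$ be an abelian normal subgroup of $G$. Then $M$ is a tame $G/M$-module.*

*Proof.* Some law of the variety fails in $W_{p,q}$. Substituting words for its variables gives a law $w(z,a,t)$ that fails at the three generators of $W_{p,q}$. Write
$$w=u\prod_i(z^{\epsilon_i})^{v_i},\qquad u,v_i\in F,\quad\epsilon_i=\pm1,$$
and put $f=\sum_i\epsilon_iv_i$. Substituting the identity element for $z$ shows that $u$ is a law of $G$, so $u-1$ is an identity of $M$. Letting $z$ range over $M$ then shows that $f$ is an identity. If $u-1$ and $f$ both vanished in $\mathbf F_pL_q$, then $w$ would be trivial at the generators of $W_{p,q}$. □

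Let $\Lambda$ be the free nilpotent group of class two on generators $a_i$, $i\in\mathbf Z$. Let $\Gamma=\Lambda\rtimes\langle t\rangle$, where $t$ has infinite order and $a_i^t=a_{i+1}$. Then $F$ maps onto $\Gamma$, with $a\mapsto a_0$, and $\Gamma$ maps onto $L_q$. The kernel of the second map is $\Theta_q=\Lambda'\Lambda^q$. We identify $\Lambda/\Lambda'$ with the additive group of polynomials by $a_i\mapsto X^i$.

Suppose $b$ lies in a normal subgroup of $Q$ of class at most two, and let $y\in Q$. Then $a_0\mapsto b$, $t\mapsto y$ defines a homomorphism $\Gamma\to Q$, which we call a *substitution*. Let $J\subseteq\mathbf Z\Gamma$ be the image of the ideal of identities of $M$. Every substitution sends $J$ into the annihilator of $M$.

LEMMA 6.4. *Let $M$ be tame, and let $q$ be 0 or a prime. Then $J$ contains an element*
$$\kappa_0+\sum_{i=1}^s\kappa_i\lambda_i,\tag{1}$$
*where $\kappa_0,\dots,\kappa_s\in\mathbf Z\Theta_q$, the coefficients of $\kappa_0$ sum to 1, and each $\lambda_i\in\Lambda$ maps to a polynomial $g_i$ that is nonzero modulo $q$.*

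*Proof.* Fix a prime $p$, and let a bar denote the image in $\mathbf F_pL_q$. Choose $f\in J$ with $\bar f\ne0$. Write $f=\sum_jf_j$, where the component $f_j$ is supported on $\Lambda t^j$. After multiplying by a power of $t$, we may assume $\bar f_0\ne0$.

Suppose $f_j\ne0$ for some $j\ne0$, and let $u$ be in its support. Choose $i$ so that $a_i$ does not occur in $\bar f_0$, and put
$$f^*=a_i\,f\,(a_i^u)^{-1}-f\in J.$$
This operation acts on each component separately. For $\lambda\in\Lambda$ we have
$$a_i(\lambda u)(a_i^u)^{-1}=(a_i\lambda a_i^{-1})u.$$
This element lies in $\Lambda'\lambda u$, and it equals $\lambda u$ when $\lambda\in\Lambda'$. So the support of $f_j^*$ meets fewer cosets of $\Lambda'$ than that of $f_j$. On the other hand,
$$\bar f_0^*=\bar f_0\,(a_ia_{i+j}^{-1}-1)\ne0.$$
Repeating the operation removes the $j$th component, and a component that is zero stays zero. We eventually obtain $f\in J\cap\mathbf Z\Lambda$ with $\bar f\ne0$.

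Let $\varepsilon(f)$ be the sum of the coefficients of $f$ on $\Theta_q$. After multiplying by an element of $\Lambda$, we may assume that $p$ does not divide $\varepsilon(f)$. Since $p$ was arbitrary, the subgroup $\varepsilon(J\cap\mathbf Z\Lambda)$ is all of $\mathbf Z$. Take an element with $\varepsilon=1$ and group its terms by cosets of $\Theta_q$. □

### 6.3. Abelian normal subgroups.

DEFINITION. A *triple* $(Q,N,M)$ consists of a finitely generated group $Q$, a nilpotent normal subgroup $N$ with $Q/N$ nilpotent, and a tame $Q$-module $M$. A *reduction* is a finite sequence of steps of the following two kinds.

1. Replace $Q$ by a subgroup of finite index containing $N$.
2. Replace the triple by $(Q/U,N/U,\mathrm{gr}_UM)$, where $U\le N$ is normal in $Q$ and unipotent on $M$.

A reduction of a triple is again a triple. From now on, "unipotent" means unipotent on $M$ unless another module is named.

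The next lemma is the Dedekind–Artin argument for the independence of characters, carried out without division.

LEMMA 6.5. *Let $\phi_1,\dots,\phi_s$ be homomorphisms from a group $B$ to one abelian group of units of a ring. Suppose elements $r_0,\dots,r_s$ of the ring satisfy $r_0+\sum_{i=1}^sr_i\phi_i(b)=0$ for all $b\in B$. Then $r_0\prod_{i=1}^s(\phi_i(b_i)-1)=0$ for all $b_1,\dots,b_s\in B$.*

*Proof.* Multiply the equation for $b$ on the right by $\phi_s(b_s)$, and subtract the equation for $bb_s$. This gives
$$r_0(\phi_s(b_s)-1)+\sum_{i<s}r_i\bigl(\phi_s(b_s)-\phi_i(b_s)\bigr)\phi_i(b)=0$$
for all $b$. The lemma follows by induction on $s$. □

LEMMA 6.6. *Let $(Q,N,M)$ be a triple, and let $A\le N$ be abelian and normal in $Q$. After a reduction, the image of $A$ satisfies $[A,{}_cQ]=1$ for some $c$.*

*Proof.* For each $q$, zero or prime, fix an element (1) and let $h_q=g_1\cdots g_s$. This polynomial is nonzero modulo $q$.

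Let $B$ be an abelian normal subgroup with $qB=0$, and let $y\in Q$. Substitute $b\in B$ and $y$ in (1). Then $\kappa_0$ becomes 1, the other $\kappa_i$ become integers, and $\lambda_i$ becomes the group element $bg_i(y)$. Apply Lemma 6.5 in the endomorphism ring of $M$. Since $Bh_q(y)\subseteq Bg_i(y)$ for each $i$, we find that
$$Bh_q(y)\text{ is unipotent.}\tag{2}$$
The same $h_q$ works for every group and module that satisfy the identities of $M$. For prime $q$, only the residue of $h_q$ modulo $q$ matters, so we may take $h_q$ primitive.

Let $\mathcal G$ be the set of polynomials $g$ such that $Ag(y)$ is unipotent for every $y\in Q$. By (2), it contains $h_0$. Suppose $qg\in\mathcal G$ with $q$ prime, and fix $y$. The subgroup $U=qAg(y)$ is unipotent and normal in $\langle A,y\rangle$. Apply (2) to the group $\langle A,y\rangle/U$, the module $\mathrm{gr}_UM$, and $B=Ag(y)/U$. By (U2), $Ag(y)h_q(y)$ is unipotent on $M$. Thus $gh_q\in\mathcal G$, and (P) gives a primitive $g\in\mathcal G$.

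By (U1), the set
$$\mathcal I=\{\rho\in\mathbf ZQ\mid A\rho\text{ is unipotent}\}$$
is a two-sided ideal. It contains every $g(y)$. It also contains a power of $\Delta(N)$, because $A\le N$ and $N$ is nilpotent. Lemma 6.2, applied to the module $\mathbf ZQ/\mathcal I$, gives a subgroup $Q_0\ge N$ of finite index with $\Delta(Q_0)^c\subseteq\mathcal I$ for some $c$.

The group $Q_0$ is finitely generated, so $\Delta(Q_0)^c$ is finitely generated as a left ideal of $\mathbf ZQ_0$. Hence $[A,{}_cQ_0]$ is a finite sum of subgroups $A\rho$ with $\rho\in\mathcal I$, and it is unipotent. Pass to $Q_0$ and factor out this subgroup. □

### 6.4. Normal subgroups of class two.

In class two the coefficient $\kappa_0$ in (1) is no longer constant, and it may vanish. The next lemma will show that it cannot vanish too often. It is related to the theorem that programs over a finite nilpotent group cannot compute AND [1].

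Let $\Omega$ be a field. An *exponential of degree $d$* is a function on the finite sets $S$ of positive integers of the form
$$\psi(S)=\prod_{T\subseteq S,\ 1\le|T|\le d}\alpha_T,\qquad\alpha_T\in\Omega\setminus\{0\}.$$
The $\Omega$-linear combinations of these functions form a ring $E_d$.

LEMMA 6.7. *If $\kappa\in E_d$ and $\kappa(\emptyset)\ne0$, then for every $r$ there is a nonempty $S\subseteq[r,\infty)$ with $\kappa(S)\ne0$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial. For $d\ge1$, write $\kappa=\sum_{l=1}^sC_l\psi_l$, where $C_l\in E_{d-1}$ and the $\psi_l$ are exponentials of degree $d$. We use a second induction on $s$, for which the case $s=0$ is vacuous.

Suppose $\kappa$ vanishes on all nonempty finite subsets of $[r,\infty)$. We may assume $C_1(\emptyset)\ne0$. Choose a nonempty $S_0\subseteq[r,\infty)$ with $C_1(S_0)\ne0$, and let $r'>\max S_0$.

For $S\subseteq[r',\infty)$, both $C_l(S_0\cup S)$ and $\psi_l(S_0\cup S)/\psi_l(S)$ agree with functions in $E_{d-1}$. Let $D_l\in E_{d-1}$ be their product. Then $D_1(\emptyset)\ne0$, and for all such $S$, including the empty set,
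$$\sum_lD_l(S)\psi_l(S)=\kappa(S_0\cup S)=0.$$
It follows that $\sum_{l\ge2}(D_1C_l-C_1D_l)\psi_l$ agrees with $D_1\kappa$ on subsets of $[r',\infty)$. It is nonzero on the empty set and zero on the others. This contradicts the induction on $s$. □

If $N$ has class at most two, the subgroup $[b,N]$ depends only on the image of $b$ in $N/Z(N)$.

LEMMA 6.8. *Let $(Q,N,M)$ be a triple in which $N$ has class at most two and $[N',{}_cQ]=1$, where $c\ge1$. Put $A=N/Z(N)$, and let $q$ be 0 or a prime. There is a polynomial $h$, nonzero modulo $q$, such that $[bh(y),N]$ is unipotent for all $y\in Q$ and all $b\in A$ with $qb=0$.*

*Proof.* We may assume $M\ne0$. Let $K$ be the commutative ring of endomorphisms of $M$ generated by $Z(N)$. For $b\in A$, let $I(b)$ be the ideal of $K$ generated by all $[b,x]-1$ with $x\in N$. Then $[b,N]$ is unipotent exactly when $I(b)$ is nilpotent. We have
$$I(b-b')\subseteq I(b)+I(b'),\qquad I(by^j)\subseteq\sum_{i=0}^{c-1}I(by^i)\quad(j\in\mathbf Z).\tag{3}$$
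The second inclusion holds because $[by^j,N]=[b,N]^{y^j}$, and because $y^j$ acts on $N'$ as an integer combination of $1,y,\dots,y^{c-1}$. Put $B=\{b\in A\mid qb=0\}$.

*Step 1. There are polynomials $k_1,\dots,k_\ell$, all nonzero modulo $q$, such that*
$$\prod_{l=1}^\ell I(bk_l(y))=0\qquad\text{for all }b\in B,\ y\in Q.\tag{4}$$

Lift $b$ to $\hat b\in N$, and let $\tau$ be the substitution given by $\hat b$ and $y$. It maps $\Theta_q$ into $Z(N)$. Apply $\tau$ to (1) and conjugate by $x\in N$. This shows that
$$\tau(\kappa_0)+\sum_i\tau(\kappa_i\lambda_i)\,[\tau(\lambda_i),x]$$
acts as zero on $M$. The maps $x\mapsto[\tau(\lambda_i),x]$ are homomorphisms into $Z(N)$, so Lemma 6.5 gives
$$\tau(\kappa_0)\prod_iI(bg_i(y))=0.\tag{5}$$

For a finite set $S$ of positive integers, let $\sigma_S$ be the endomorphism of $\Lambda$ that sends $a_j$ to $\prod_{i\in S}a_{i+j}$, with the factors in increasing order. Put $e_S=\sum_{i\in S}X^i$. On $\Lambda$, the composite $\tau\circ\sigma_S$ is the substitution given by $y$ and a lift of $be_S(y)$. Hence (5) also gives
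$$\tau(\sigma_S(\kappa_0))\prod_iI(be_S(y)g_i(y))=0.\tag{6}$$

Let $\rho\in\Theta_q$. Write out $\sigma_S(\rho)$ as a word and sort its letters according to $i\in S$. Since $\Lambda$ has class two, the result is
$$\sigma_S(\rho)=\prod_{i\in S}\rho^{t^i}\prod_{i,j\in S,\ i<j}\beta_{ij},$$
where $\beta_{ij}\in\Lambda'$ depends only on $\rho$, $i$, and $j$.

Now consider the commutative ring $K_0=\mathbf Z\bigl[\Theta_q/[\Theta_q,\Lambda]\bigr]$. Under any homomorphism from $K_0$ to a field, the function $S\mapsto\sigma_S(\kappa_0)$ becomes a member of $E_2$ with value 1 on the empty set. By Lemma 6.7, no maximal ideal of $K_0$ contains $\sigma_S(\kappa_0)$ for all nonempty $S$. So finitely many of these elements generate the unit ideal. The corresponding sets $S$ do not depend on $b$ or $y$.

Since $\tau$ induces a homomorphism $K_0\to K$, the equations (6) for these sets imply (4). The $k_l$ are the products $e_Sg_i$.

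*Step 2. The polynomial $h=k_1\cdots k_\ell\,(X^m-1)$, with $m=(\ell^c)!$, has the required property.*

Suppose $I^*=I(b^*h(y))$ is not nilpotent for some $b^*\in B$ and $y\in Q$. Consider the families of ideals of $K$ that contain the zero ideal, are closed under finite sums and under taking subideals, and contain no power of $I^*$. By Zorn's lemma there is a maximal such family $\mathcal P$.

If $I_1,I_2\notin\mathcal P$, maximality gives $P_1,P_2\in\mathcal P$ such that each $I_i+P_i$ contains a power of $I^*$. Then $I_1I_2+P_1+P_2$ also contains a power of $I^*$, so $I_1I_2\notin\mathcal P$. Thus a product lies in $\mathcal P$ only if one of its factors does.

By (3), the set $C=\{b\in A\mid I(b)\in\mathcal P\}$ is a subgroup. By (4), $B$ is the union of the $\ell$ subgroups $\{b\in B\mid bk_l(y)\in C\}$. A lemma of B. H. Neumann [16] says that when $\ell$ subgroups cover a group, one of them has index at most $\ell$. So for some $l$, the subgroup $C\cap Bk_l(y)$ has index at most $\ell$ in $Bk_l(y)$.

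The subgroup $V=Bk_1(y)\cdots k_\ell(y)$ is invariant under $\langle y\rangle$ and lies in $Bk_l(y)$. Hence $|V:V\cap C|\le\ell$. Therefore
$$V_0=\{b\in V\mid by^i\in C\text{ for }0\le i<c\}$$
has index at most $\ell^c$ in $V$. By (3), $V_0$ is invariant under $\langle y\rangle$, so $y^m$ acts trivially on $V/V_0$. It follows that
$$b^*h(y)\in V(y^m-1)\subseteq V_0\subseteq C.$$
This says that $I^*\in\mathcal P$, a contradiction. □

LEMMA 6.9. *Let $(Q,N,M)$ be a triple in which $N$ has class at most two. After a reduction, $[N,{}_dQ]\le Z(N)$ for some $d$.*

*Proof.* By Lemma 6.6 we may assume $[N',{}_cQ]=1$. By (U1), the set
$$N_0=\{b\in N\mid[b,N]\text{ is unipotent}\}$$
is a normal subgroup of $Q$ containing $Z(N)$. We first show that $U=[N_0,N]$ is unipotent.

Since $Q$ is finitely generated and $Q/N$ is finitely presented, $N/Z(N)$ is a finitely generated $Q/N$-module. The integral group ring of a finitely generated nilpotent group is Noetherian [6]. So $N_0/Z(N)$ has finitely many module generators $b_i$. Then $U$ is the submodule of $N'$ generated by the unipotent subgroups $[b_i,N]$.

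The ring $\mathbf ZQ$ acts on $N'$ through $\mathbf ZQ/\Delta(Q)^c$. This quotient is spanned over $\mathbf Z$ by the images of finitely many elements of $Q$. Thus $U$ is a product of finitely many conjugates of the $[b_i,N]$, and it is unipotent by (U1).

Factor out $U$. In the new triple, (U2) shows that $[b,N]$ is unipotent only when $b\in Z(N)$. Put $A=N/Z(N)$. For each $q$, zero or prime, Lemma 6.8 now gives a polynomial $h_q$, nonzero modulo $q$, such that $bh_q(y)=0$ for all $y\in Q$ and all $b\in A$ with $qb=0$. For prime $q$ we may take $h_q$ primitive.

By (P), some primitive $g$ satisfies $Ag(y)=0$ for all $y$. Since $N$ acts trivially on $A$, Lemma 6.2 gives a subgroup of finite index that contains $N$ and is unipotent on $A$. Pass to this subgroup. □

### 6.5. The classification.

*Proof of Theorem* 6.1. Call a triple *good* if $\gamma_c(Q_0)$ is unipotent for some $c$ and some subgroup $Q_0$ of finite index in $Q$. By (U2), a triple with a good reduction is good. We show that every triple is good, by induction on the class $e$ of $N$.

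If $e\le1$, apply Lemma 6.6 to $A=N$. After the reduction $Q$ is nilpotent, so the triple is good.

If $e=2$, apply Lemma 6.9. The subgroup $N_1=[N,{}_dQ]$ is then abelian, and $Q/N_1$ is nilpotent. Apply the previous case to $(Q,N_1,M)$.

If $e\ge3$, then $A=\gamma_{e-1}(N)$ is abelian, since $2(e-1)>e$. By Lemma 6.6 we may assume $[A,{}_cQ]=1$. So $A$ lies in the $c$th term of the upper central series of $Q$, which commutes with $\gamma_c(Q)$. Hence $N_1=N\cap\gamma_c(Q)$ has class at most $e-1$. Since $Q/N_1$ is nilpotent, the induction hypothesis applies to $(Q,N_1,M)$.

Now let $G$ be a nontrivial finitely generated solvable group in the variety, and let $M$ be the last nontrivial term of its derived series. By induction on the derived length, $Q=G/M$ is virtually metanilpotent. After passing to a subgroup of finite index, Lemma 6.3 gives a triple $(Q,N,M)$.

Choose $Q_0$ and $c$ with $\gamma_c(Q_0)$ unipotent, and increase $c$ until $\gamma_c(Q_0)\le N$. Let $G_0$ and $E$ be the preimages in $G$ of $Q_0$ and $\gamma_c(Q_0)$. Then $E/M$ is nilpotent and $[M,{}_sE]=1$ for some $s$, so $E$ is nilpotent. Since $G_0/E$ is also nilpotent, $G_0$ is metanilpotent. □

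We also need the result of Groves quoted in the introduction. It follows quickly from the same tools.

THEOREM 6.10 [5]. *If a variety contains no $L_q$ with $q$ prime, then every finitely generated solvable group in it is virtually nilpotent.*

*Proof.* Let $G$, $M$, and $Q$ be as in the preceding proof. By induction we may assume that $Q$ is nilpotent. For each prime $q$, the argument of Lemma 6.3 gives a polynomial $f_q$, nonzero modulo $q$, with $Mf_q(y)=0$ for all $y\in Q$. Finitely many of the $f_q$ have contents with gcd 1. Multiply them by powers of $X$ so that their supports are disjoint. Their sum is then primitive.

By Lemma 6.2, a subgroup of finite index in $Q$ is unipotent on $M$. Its preimage in $G$ is nilpotent. □

THEOREM 6.11. *Let $\mathfrak V$ be a variety of solvable groups, fix $k\ge3$, and let $C$ be either $\mathcal W^k_{\mathfrak V}(n)$ or $\mathcal S^k_{\mathfrak V}(n)$. Exactly one of the following holds, where $p$ and $q$ range over the primes.*

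1. *$\mathfrak V$ has finite exponent, and $opt(C)=O(1)$.*
2. *$\mathfrak V$ has infinite exponent and contains no $L_q$, and $opt(C)=\Theta(\log n)$.*
3. *$\mathfrak V$ contains some $L_q$ but no $W_{p,q}$, and $\Omega(n)\le opt(C)\le n^{O(1)}$.*
4. *$\mathfrak V$ contains some $W_{p,q}$. Then $opt(\mathcal W^k_{\mathfrak V}(n))\ge n^{\Omega(\log n)}$ and $opt(\mathcal S^k_{\mathfrak V}(n))=2^{\Theta(n)}$.*

*In cases 1–3, the upper bound is achieved by an algorithm that takes time polynomial in $n$ per trial.*

*Proof.* Since $W_{p,q}$ maps onto $L_q$, which maps onto $\mathbf Z$, the four conditions on $\mathfrak V$ are exclusive and exhaustive. The lower bounds are Theorems 3.1 and 4.1.

Let $G$ be the free group of rank $k$ in $\mathfrak V$. In case 1, $G$ is finite, and the learner stores the positive elements it has seen. In case 2, $G$ is virtually nilpotent by Theorem 6.10. In case 3, $G$ is virtually metanilpotent by Theorem 6.1. Corollary 5.2 gives the upper bounds in these two cases. In case 4 there are only $2^{O(n)}$ instances. □

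## 7. Generalizations and applications of Algorithm S.

### 7.1. Alphabets of unbounded size.

The bounds of [7] are also polynomial in $k$. Under this stronger requirement we can classify all varieties, solvable or not.

THEOREM 7.1. *For any variety $\mathfrak V$, the quantity $opt(\mathcal W^k_{\mathfrak V}(n))$ is bounded by a polynomial in $k$ and $n$ if and only if $\mathfrak V$ is nilpotent. If $\mathfrak V$ has class at most $c$, then $\mathcal S^k_{\mathfrak V}(n)$ can be learned with $O(k^{c^2}\log(2kn))$ mistakes, in time polynomial in $k$ and $n$.*

*Proof.* The upper bound is Theorem 5.1 with $P$ trivial.

If $\mathfrak V$ is not nilpotent, then no commutator $[x_1,\dots,x_d]$ is a law. Consider the words $[x_{i_1},\dots,x_{i_d}]$, with $i_1<\dots<i_d$, in the free group of rank $k$ in $\mathfrak V$. Killing the generators that do not occur in one of these words fixes that word and kills all the others. So the words are normally independent, and
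$$\mathrm{VCdim}(\mathcal W^k_{\mathfrak V}(2^{d+1}))\ge\binom kd.$$
Given any polynomial, choose $d$ larger than its degree and let $k$ grow. □

### 7.2. Learning some noncommutative regular languages.

A *permutation automaton* is a DFA in which each letter permutes the states. If it has one final state and accepts some word, then its language is the set of positive words in a coset of the stabilizer of the start state.

COROLLARY 7.2. *Let $\mathfrak V$ be a solvable variety. Over any fixed alphabet of at least six letters, the bounds of Theorem 6.11 for $\mathcal S^k_{\mathfrak V}(n)$ also hold for permutation automata with one final state and transition group in $\mathfrak V$. The upper bounds do not depend on the number of states.*

*Proof.* The upper bounds are immediate. The lower bounds use cosets in finite groups on three generators. The action on cosets gives the automaton, and three more letters act as the inverses of the generators. □

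The abelian upper bound is Corollary 6.5 of [7].

### 7.3. Linear groups.

COROLLARY 7.3. *Let $G$ be a fixed finitely generated group of matrices over a field. If $G$ is virtually solvable, then cosets of its subgroups can be learned in polynomial time with $n^{O(1)}$ mistakes. Otherwise their VC dimension on words of length at most $n$ is $2^{\Omega(n)}$.*

*Proof.* A solvable linear group is virtually nilpotent-by-abelian by the Lie–Kolchin–Mal'cev theorem [17], so Corollary 5.2 applies in the first case.

Tits [20] proved that a finitely generated linear group that is not virtually solvable contains a nonabelian free group. It therefore contains a copy of $F_3$. The independent words of Theorem 3.1 remain independent in $F_3$, and rewriting them in the generators of $G$ increases their lengths by at most a constant factor. □

### 7.4. Undecidable word problems.

There are finitely presented nilpotent-by-abelian groups with undecidable word problem [10], [11]. Corollary 5.2 applies to the free groups of the varieties they generate. There is no contradiction, because the labels give the learner information that it could not compute. The mistake bound shows that little information is needed.

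COROLLARY 7.4. *Membership in any fixed subgroup of a finitely generated virtually metanilpotent group can be decided by circuits of polynomial size.*

*Proof.* Give Algorithm S words of length at most $n$ on which it errs, until none remain. Its final state has polynomial size and classifies all words of length at most $n$ correctly in polynomial time. □

## 8. Conclusions.

Over a fixed alphabet of at least three generators, the on-line word problem for a solvable variety can be learned efficiently exactly when the variety contains no $C_p\wr(C_q\wr\mathbf Z)$. For these varieties, a polynomial mistake bound always comes with a polynomial time algorithm, and that algorithm learns a fixed number of integer lattices.

Three questions remain open. We have not found the best exponents in case 3 of Theorem 6.11. In case 4, we do not know whether the word problem itself always requires exponentially many mistakes. Finally, for fixed $k$ we have not classified the nonsolvable varieties that contain no $W_{p,q}$.

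## 9. Appendix: An implementation of Algorithm S.

Step 2(b) uses the following standard fact.

LEMMA 9.1. *Let $v,v_1,\dots,v_m\in\{-B,\dots,B\}^D$, where $B\ge1$, and put $\delta=(B\sqrt D)^D$. In time polynomial in $m$, $D$, and $\log(2B)$, one can decide whether $v=\sum_ie_iv_i$ has an integer solution. If it does, one can find a solution with all $|e_i|\le(m+1)\delta$.*

*Proof.* The algorithm of Kannan and Bachem [9] decides solvability and finds some solution in polynomial time. If all $v_i$ are zero, take all $e_i=0$. Otherwise choose a maximal linearly independent subfamily of the $v_i$, and a nonzero maximal minor $\delta_0$ of that subfamily.

By Cramer's rule, each $\delta_0v_i$ is an integer combination of the chosen vectors. We can therefore reduce the coefficients of the other vectors modulo $|\delta_0|$ and keep the solution integral. Hadamard's inequality bounds every minor of $(v,v_1,\dots,v_m)$ by $\delta$. A second use of Cramer's rule bounds the coefficients of the chosen vectors by $(1+m|\delta_0|)\delta/|\delta_0|\le(m+1)\delta$. □

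We now verify the running time in Theorem 5.1. Breadth-first search builds the ball of radius $n$ in $P$, together with its spanning tree, using polynomially many calls to the word problem of $P$. The search is extended whenever a longer word arrives, so $n$ need not be known in advance.

Each truncated series has $O(r^c)$ coefficients. By the proof of Theorem 5.1, each coefficient has $O(\log\ell_{c+1})$ bits, which is polynomial in $r$ and $\log n$. Powers are computed from
$$\mu(h^{-e})=\sum_{i=0}^c\binom{-e}{i}(\mu(h)-1)^i,$$
which holds up to terms of degree greater than $c$. A trial therefore uses polynomially many operations on integers of polynomial length, and at most $c$ calls to Lemma 9.1.

## REFERENCES

[1] D. A. M. BARRINGTON, H. STRAUBING, AND D. THÉRIEN, *Non-uniform automata over groups*, Inform. and Comput., 89 (1990), pp. 109–132.

[2] R. G. BURNS AND YU. MEDVEDEV, *Group laws implying virtual nilpotence*, J. Aust. Math. Soc., 74 (2003), pp. 295–312.

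[3] A. FIAT, S. MOSES, A. SHAMIR, I. SHIMSHONI, AND G. TARDOS, *Planning and learning in permutation groups*, in 30th Annual IEEE Symposium on Foundations of Computer Science, 1989, pp. 274–279.

[4] R. GAVALDÀ, P. TESSON, AND D. THÉRIEN, *Learning expressions and programs over monoids*, Inform. and Comput., 204 (2006), pp. 177–209.

[5] J. R. J. GROVES, *Varieties of soluble groups and a dichotomy of P. Hall*, Bull. Austral. Math. Soc., 5 (1971), pp. 391–410.

[6] P. HALL, *Finiteness conditions for soluble groups*, Proc. London Math. Soc. (3), 4 (1954), pp. 419–436.

[7] D. HELMBOLD, R. SLOAN, AND M. K. WARMUTH, *Learning integer lattices*, SIAM J. Comput., 21 (1992), pp. 240–266.

[8] P. IDZIAK, P. MARKOVIĆ, R. MCKENZIE, M. VALERIOTE, AND R. WILLARD, *Tractability and learnability arising from algebras with few subpowers*, SIAM J. Comput., 39 (2010), pp. 3023–3037.

[9] R. KANNAN AND A. BACHEM, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput., 8 (1979), pp. 499–507.

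[10] O. G. KHARLAMPOVICH, *A finitely presented solvable group with unsolvable word problem*, Izv. Akad. Nauk SSSR Ser. Mat., 45 (1981), pp. 852–873.

[11] O. G. KHARLAMPOVICH AND M. V. SAPIR, *Algorithmic problems in varieties*, Internat. J. Algebra Comput., 5 (1995), pp. 379–602.

[12] X. LI, *Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel–Ruffini threshold for the Natarajan dimension*, arXiv:2610.18154, 2026.

[13] N. LITTLESTONE, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[14] W. MAGNUS, A. KARRASS, AND D. SOLITAR, *Combinatorial Group Theory*, John Wiley & Sons, New York, 1966.

[15] A. MYASNIKOV, A. NIKOLAEV, AND A. USHAKOV, *Non-commutative lattice problems*, arXiv:1508.02388, 2015.

[16] B. H. NEUMANN, *Groups covered by finitely many cosets*, Publ. Math. Debrecen, 3 (1954), pp. 227–242.

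[17] D. J. S. ROBINSON, *A Course in the Theory of Groups*, Second Edition, Springer-Verlag, New York, 1996.

[18] D. SEGAL, *Polycyclic Groups*, Cambridge University Press, Cambridge, U.K., 1983.

[19] C. C. SIMS, *Computational methods in the study of permutation groups*, in Computational Problems in Abstract Algebra, Pergamon, Oxford, 1970, pp. 169–183.

[20] J. TITS, *Free subgroups in linear groups*, J. Algebra, 20 (1972), pp. 250–270.

[21] J. A. WOLF, *Growth of finitely generated solvable groups and curvature of Riemannian manifolds*, J. Differential Geom., 2 (1968), pp. 421–446.
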